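# Barking Up the Wrong Variable: What the Splitting Probabilities of BART Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Additive Regression Trees (BART) are often used to select variables by placing a Dirichlet prior on the probabilities of splitting on each covariate. We ask what these probabilities converge to when the number of trees is large, the regime in which BART approaches a Gaussian process. We show that once the number of trees exceeds $\sqrt n$ by a polylogarithmic factor, the posterior gives asymptotically all of the splitting probability to a single covariate. The winner minimizes the Hellinger affinity between its marginal density and the distribution of cut points. This criterion does not involve the regression function, so the winner can be pure noise. The result holds for symmetric trees and for the branching-process tree prior, and we find the exact exponential rate of the posterior odds. In the Gaussian process limit, learning the leaf variance does not in general prevent collapse onto one covariate. Learning the mean tree depth produces an explicit limit, supported on the covariates that enter the highest-order interactions.

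***Keywords*** BART • Gaussian process • variable selection • marginal likelihood

## 1 Introduction

BART (Chipman et al., 2010) represents a regression function as a sum of $T$ random trees. Each decision rule uses covariate $v$ with some probability $s_v$. Linero (2018) proposed learning the vector $s$ under a Dirichlet prior, and the resulting model, DART, is a standard tool for ranking and selecting covariates.

McCartan and Huang (2026) argue that BART is best understood with many trees. They prove that symmetric BART converges to a Gaussian process (GP) as $T\to\infty$, and they identify its reproducing kernel Hilbert space (RKHS) as the mixed Sobolev space $S_1([0,1]^p)$. They close by asking how variable selection priors could be carried over to their setting.

Their results raise an earlier question. The RKHS is the same for every $s$ with positive entries, so every such $s$ can represent the true function. *What, then, does the posterior of $s$ learn?* We show that it learns a feature of the covariate distribution that has nothing to do with the response.

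### 1.1 Contributions

Section 3 studies the full posterior, with tree structures, leaf values and $s$ all learned. For every regression function in $S_1$, it concentrates at vertices of the simplex (Theorem 3.1). The winning vertices minimize $\int\sqrt{w\rho_v}$, where $\rho_v$ is the density of covariate $v$ and $w$ is the intensity of cut points. The observed split proportions behave in the same way. If one covariate is discrete and the others are continuous, the discrete one wins. These conclusions are unaffected by a hyperprior on the Dirichlet concentration, or by prior mass on submodels that exclude covariates.

The main tool compares the marginal likelihood of a finite forest with that of its GP limit (Proposition 3.1). It holds for any design and has error $o(\sqrt n)$ on the logarithmic scale, which is enough to preserve leading constants.

Section 4 examines two remedies in the GP limit. With a prior on the leaf variance, the collapse persists for every additive function of three or more covariates, and for Friedman's test function (Theorem 4.1). With a prior on the mean depth, $s$ converges to a limit that vanishes on all irrelevant covariates (Theorem 4.2).

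### 1.2 Related Work

This paper touches three lines of work: variable selection with tree ensembles, the GP limit of BART, and hyperparameter learning for GPs.

Linero and Yang (2018) and Jeong and Ročková (2023) prove that Dirichlet splitting priors give contraction rates that adapt to sparsity. Liu et al. (2021) prove selection consistency for forests with a spike-and-slab prior. These results do not describe the posterior of $s$ when $T$ grows as fast as it does here. Chipman et al. (2010) and Bleich et al. (2014) observed that, with $s$ fixed, split proportions become less informative as trees are added. Horiguchi et al. (2021) and Luo and Daniels (2024) document other weaknesses of split counts. Strobl et al. (2007) found that importance measures for random forests favor covariates with many distinct values. The bias found here runs in the opposite direction, and in the limit it determines the answer.

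The GP limit was discussed by Linero (2017), its kernel for asymmetric trees was computed by Petrillo (2024), and weak convergence was proved by McCartan and Huang (2026). Our comparison of the BART kernel with a tensor product kernel follows theirs, but tracks the dependence on $s$.

Szabó et al. (2013) analyze the marginal likelihood of a single GP scale parameter by balancing fit against complexity, and Section 4 uses the same idea. Piironen and Vehtari (2016) observed that fitted length scales reflect nonlinearity more than relevance. Jiang and Tokdar (2021) prove selection consistency for a GP with an explicit selection prior, and Cai (2026) surveys the area. To our knowledge, neither the collapse nor the limit in Theorem 4.2 has been described before.

## 2 Setup

Fix $p\ge2$. For $A\subseteq[p]$, write $s_A=\prod_{v\in A}s_v$ and $\partial_A=\prod_{v\in A}\partial_v$. The space $S_1=S_1([0,1]^p)$ consists of the functions with $\partial_Af\in L^2$ for all $A$, taken in their continuous versions. The vertices of the simplex are $e_1,\dots,e_p$, and $\preceq$ is the positive semidefinite order. Constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$, $T$ or $s$.

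We observe
$$Y_i=g_0(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where $g_0\in S_1$ is fixed and the $\xi_i$ are independent standard normal variables, independent of the $X_i$. The noise variance is known. Unless stated otherwise, the $X_i$ are i.i.d. with a density $\rho$ on $[0,1]^p$ that is bounded above and away from zero. Its marginals are $\rho_v$.

### 2.1 Tree priors

A tree has $D$ decision rules and $L$ nonempty leaves. Given $s$ and the shape of the tree, the variables in the rules are i.i.d. with law $s$. We allow two priors.

* **Symmetric trees** (McCartan and Huang, 2026). Draw $D$ from a law with $\mathbb E D^{2p}<\infty$ and $\Pr(D=d)>0$ for $1\le d\le p$. Each rule cuts the whole cube at an independent uniform location.
* **Branching trees** (Chipman et al., 2010, with continuous cuts). A node at depth $d$ splits with probability $P_d\in(0,1)$, where $P_d\to0$. The cut is uniform on the relevant side of the node's cell. The usual choice is $P_d=0.95(1+d)^{-2}$.

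In both cases $L\le(1+D)^p$ and $\mathbb ED^{2p}<\infty$. For branching trees the moment bound holds because the process is subcritical beyond a fixed depth.

When $s=e_v$, a tree is a random set of cut points in $[0,1]$. Let $w$ be its intensity, which does not depend on $v$ and satisfies $\int w=\mathbb ED$. For symmetric trees, $w\equiv\mathbb ED$. Define the *affinity* of covariate $v$ as
$$a_v=\int_0^1\sqrt{w(x)\rho_v(x)}\,dx .$$

### 2.2 The posterior

Given $s$, draw $T$ independent trees $\omega=(\omega_1,\dots,\omega_T)$ with independent $\mathcal N(0,\sigma^2/T)$ leaf values. The regression function is their sum. Here $\sigma>0$ is the leaf scale, usually written $\sigma_\mu$.

The prior $\pi$ on $s$ is any fixed distribution that is bounded below by a positive multiple of some Dirichlet distribution. This includes Dirichlet priors, their mixtures, and spike-and-slab priors with a Dirichlet component on the full model.

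Let $\mathbf 1_R\in\mathbb R^n$ indicate the observations that lie in a set $R$. Put
$$G_j=\sigma^2\sum_{R\text{ leaf of }\omega_j}\mathbf 1_R\mathbf 1_R^\top,\qquad K_\omega=\frac1T\sum_{j=1}^TG_j,\qquad K_s=\mathbb E[G_1\mid s].$$
Given the trees, the model says that $Y\sim\mathcal N(0,I+K_\omega)$. We also allow $T=\infty$, which means the GP model $Y\sim\mathcal N(0,I+K_s)$.

Let $\mathcal L(s)$ be the marginal density of $Y$ given $s$, divided by the true density. The posterior $\Pi_n$ of $s$ is proportional to $\mathcal L(s)\pi(ds)$. We say that $Z_n\to z$ *a posteriori* if $\Pi_n(|Z_n-z|>\epsilon)\to0$ in probability for every $\epsilon>0$.

Write $\mathbf g=(g_0(X_i))_{i\le n}$ and $H(K)=K(I+K)^{-1}$. Define the *complexity* and the *misfit* of a covariance matrix $K$ by
$$\Psi(K)=\tfrac12\{\log\det(I+K)-\operatorname{tr}H(K)\},\qquad \beta(K)=\mathbf g^\top(I+K)^{-1}\mathbf g .$$
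With $H=H(K)$, the log likelihood ratio of $\mathcal N(0,I+K)$ to the truth is
$$-\Psi(K)-\tfrac12\beta(K)+\tfrac12(\xi^\top H\xi-\operatorname{tr}H)-\xi^\top(I-H)\mathbf g. \tag{1}$$

## 3 The splitting probabilities collapse

Throughout this section $\sigma$ is fixed and
$$\sqrt n\,(\log n)^{14p^2}\le T\le\infty. \tag{2}$$
We have not optimized the power of the logarithm. We first reduce the posterior to the complexity $\Psi(K_s)$, and then minimize the complexity over $s$.

### 3.1 Marginal likelihood

Let $\ell=\lceil\log_2n\rceil+1$, and define
$$U_v=\{s:\ \ell^{-3p-2}\le s_u\le2\ell^{-3p-2}\text{ for all }u\ne v\}.$$

**Proposition 3.1.** *For any sequence of designs, with probability tending to one,*
$$\int\mathcal L(s)\,e^{\Psi(K_s)}\,\pi(ds)\le e^{C\sqrt n/\log n}, \tag{3}$$
*and, for every $v$,*
$$\int_{U_v}\mathcal L(s)\,\pi(ds)\ge e^{-\Psi(K_{e_v})-C\sqrt n/\log n}. \tag{4}$$

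*Proof sketch.* The difficulty in (3) is that rare forests, fitted to the noise, could dominate the integral. We multiply the likelihood by $e^{-\xi^\top Q\xi/2}$, for a matrix $Q$ built from the GP limit, and integrate out the noise before the trees. What remains is a determinant on which each tree has little influence. For (4), a polylogarithmically small share of the splits is enough to approximate $g_0$. Full proofs of all results are in the appendices. ∎

Neither exponent involves $g_0$, except through the constant $C$.

**Proposition 3.2.** *(a) With probability tending to one, $\Psi(K_s)\gtrsim\sqrt{ns_us_v}\,\log n$ for all $s$ and all $u\neq v$ with $s_us_v\ge n^{-1/2}$.*

*(b) For any $\epsilon_n\downarrow0$, both $\Psi(K_{e_v})/\sqrt n$ and $\inf_{s_v\ge1-\epsilon_n}\Psi(K_s)/\sqrt n$ converge in probability to $\sigma a_v/\sqrt8$.*

Thus sharing the splits between two covariates costs an extra factor of $\log n$. Among single covariates, the cheapest is the one with the smallest affinity.

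### 3.2 Collapse result

**Theorem 3.1.** *Let $a_*=\min_va_v$. There is a constant $C$ such that, for every $g_0\in S_1$,*
$$\Pi_n\Big(s_v\ge1-\frac{C}{\log^2n}\ \text{ for some $v$ with }a_v=a_*\Big)\to1$$
*in probability. Moreover, for every $v$,*
$$\frac1{\sqrt n}\log\Pi_n(s_v>\tfrac12)\to-\frac{\sigma(a_v-a_*)}{\sqrt8}\quad\text{in probability}.$$

For example, take symmetric trees and let $g_0$ depend on the first $p-1$ covariates, each of them uniform. Let the last covariate be independent noise with a nonuniform density. By Cauchy–Schwarz, $a_p<\sqrt{\mathbb ED}=a_v$ for all $v<p$. The noise covariate therefore takes all of the splitting probability, however strong the signal is.

For branching trees the same happens once the noise covariate is sufficiently concentrated. Indeed, for any interval $I$,
$$a_p\le\Big(\int_Iw\Big)^{1/2}+\Big(\mathbb ED\int_{I^c}\rho_p\Big)^{1/2}.$$

Transforming every covariate to be uniform makes the affinities equal. The theorem then no longer identifies the winner, but one covariate still takes everything, even if all $p$ are equally important.

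Practitioners often report the fraction $\hat s_v$ of all rules in the forest that use covariate $v$.

**Corollary 3.1.** *If $T<\infty$, then $\max_{v:\,a_v=a_*}\hat s_v\to1$ a posteriori.*

No marginal transformation helps when a discrete covariate is present.

**Corollary 3.2.** *Replace the assumption on $\rho$ by the following. The covariates in a nonempty set $Z$ take finitely many values, and each of the others has a marginal density bounded above and away from zero. Then, for every $g_0\in S_1$, $\sum_{v\in Z}s_v\to1$ a posteriori.*

The prior supplies many more splits than are needed to fit $g_0$. The posterior puts the surplus where the data can least detect it, and the split proportions record that choice.

## 4 Learning the other hyperparameters

This explanation suggests letting the model shrink the surplus splits or remove them. We study both options for symmetric trees, with $T=\infty$ and a Dirichlet prior on $s$. Assume that $g_0$ is not constant, and let
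$$\mathcal A=\{A\ne\emptyset:\ \partial_Ag_0\ne0\}$$
be its family of main effects and interactions.

### 4.1 Leaf variance

For nonempty $U\subseteq[p]$, let $d(U)=\max_{A\in\mathcal A}|A\cup U|$, and let $d_*=\min_vd(\{v\})$.

**Theorem 4.1.** *Let $\sigma\sim\mathrm{Unif}(0,\bar\sigma)$, independently of $s$. Then $\prod_{v\in U}s_v\to0$ a posteriori for every $U$ with $d(U)>d_*$.*

Suppose that $g_0$ is additive with at least three relevant covariates. Then $d_*=2$, while $d(U)=3$ for every pair $U$. Hence $\max_vs_v\to1$, and the collapse persists.

For Friedman's (1991) function
$$10\sin(\pi x_1x_2)+20(x_3-\tfrac12)^2+10x_4+5x_5,$$
the theorem gives $s_1s_2\to0$ and $s_v\to0$ for $v\ge3$. One of the first two covariates takes everything.

### 4.2 Tree depth

Now fix $\sigma$ and let $D\sim\mathrm{Pois}(r)$, allowing $D=0$. With $\theta=rs$, the limiting kernel is
$$k_\theta(x,x')=\sigma^2\exp\Big(-\sum_v\theta_v|x_v-x_v'|\Big).$$
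Let $q=\max_{A\in\mathcal A}|A|$. For $t\in[0,\infty)^p$ define $J=J_1+J_2$, where
$$J_1(t)=\frac{\sigma}{\sqrt8}\sum_v\sqrt{t_v}\int_0^1\!\sqrt{\rho_v},\qquad J_2(t)=\frac1{2^{q+1}\sigma^2}\sum_{A\in\mathcal A,\ |A|=q}\frac{\|\partial_Ag_0\|_2^2}{\prod_{v\in A}t_v}.$$

**Theorem 4.2.** *The function $J$ has a unique minimizer $t^*$, and $t^*_v>0$ exactly when $v$ belongs to some $A\in\mathcal A$ with $|A|=q$. If $r\sim\mathrm{Unif}(0,\bar r)$ independently of $s$, then a posteriori*
$$n^{1/(2q+1)}\theta\to t^*\qquad\text{and}\qquad s\to t^*\Big/\sum_vt_v^*.$$

Irrelevant covariates now receive a vanishing share. If $g_0=\sum_vg_v(x_v)$ is additive, the limit is
$$s_v\ \propto\ \Big(\int_0^1g_v'^{\,2}\Big/\int_0^1\sqrt{\rho_v}\Big)^{2/3},$$
which is positive exactly on the relevant covariates. With interactions the remedy is only partial. For Friedman's function with uniform covariates the limit is $(\frac12,\frac12,0,\dots,0)$, so three relevant covariates also receive a vanishing share.

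## 5 Discussion

With many trees and a fixed leaf scale, BART's splitting probabilities do not measure variable importance. This bears on the closing question of McCartan and Huang (2026), since a random-feature method that reproduced the Dirichlet posterior would inherit its collapse. Theorem 4.2 suggests learning the unnormalized split rates $\theta_v$.

Our results are asymptotic statements about the exact posterior, with fixed $p$, known noise variance and continuous cut distributions. We have not run simulations. A sampler started at uniform $s$ may take a long time to find the dominant vertex, and we do not claim that predictions are poor.

Three questions remain open. The first is the smallest $T$ at which the collapse occurs. The second is how ties between affinities are broken. The third is whether Section 4 extends to finite forests.

## A Complexity proofs

### A.1 Preliminary results

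Put $\Gamma=\ell^{3p/2}\sqrt n$. A kernel $k$ has Gram matrix $K$, RKHS norm $\|\cdot\|_k$, and integral operator $\Sigma_k$ on $L^2(\rho)$. The Lebesgue, population and empirical $L^2$ norms are $\|\cdot\|_2$, $\|\cdot\|_\rho$ and $\|\cdot\|_n$.

Let $N(t;K)$ count the eigenvalues of $K$ that exceed $t$. Then
$$\Psi(K)=\frac12\int_0^\infty\frac{tN(t;K)}{(1+t)^2}\,dt,\qquad \operatorname{tr}H(K)\le\log\det(I+K)=\int_0^\infty\frac{N(t;K)}{1+t}\,dt\le\operatorname{tr}K^{1/2}. \tag{5}$$
So $\Psi$ is increasing in $K$, and $\Psi(cK)\le c^2\Psi(K)$ for $c\ge1$. Since $\log\det(I+\cdot)$ is subadditive and $\operatorname{tr}H$ is increasing,
$$\Psi(K+K')\le\Psi(K)+\tfrac12\log\det(I+K'). \tag{6}$$

Let $b_A(x,x')=\prod_{v\in A}\min(x_v,x_v')$ be the Brownian sheet kernel, with $b_\emptyset=1$ and Gram matrix $B_A$. Tensorizing the identity $f(x)=f(0)+\int_0^xf'$ gives every $f\in S_1$ a unique expansion
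$$f(x)=\sum_{A\subseteq[p]}\int_{[0,1]^A}\mathbf 1\{x_v\ge t_v\ \forall v\in A\}\,f_A(t)\,dt,\qquad f_A\in L^2([0,1]^A), \tag{7}$$
where $f_\emptyset=f(0)$. For positive weights $z_A$, the kernel $\sum_Az_Ab_A$ has RKHS $S_1$, with squared norm $\sum_A\|f_A\|_2^2/z_A$. Call a kernel *dominated* if $k\preceq C\sum_Ab_A$. This implies $\|f\|_{S_1}\lesssim\|f\|_k$.

A *box mixture of mass $W$* is a matrix $\int\mathbf 1_R\mathbf 1_R^\top\mu(dR)$, where $\mu$ is a measure of total mass $W$ on axis-parallel boxes. It is a *slab mixture* if all the boxes restrict only one coordinate, the same for each. We use the same terms for the underlying kernels. For example, $B_A$ is a box mixture of mass one.

**Lemma A.1.** *For any design, a box mixture of mass $W$ satisfies $\operatorname{tr}K^{1/2}\le2^p\Gamma\sqrt W$. A slab mixture satisfies $N(t;K)\le3\sqrt{nW/t}$, and hence $\log\det(I+K)\le3\pi\sqrt{nW}$.*

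*Proof.* Replace each coordinate of the data by its rank, breaking ties arbitrarily. An interval of ranks is a disjoint union of at most $2\ell$ dyadic intervals. A box is therefore a disjoint union of at most $(2\ell)^p$ dyadic boxes $E$. By Cauchy–Schwarz, there are weights $m_E\ge0$ with
$$K\preceq(2\ell)^p\sum_Em_E\mathbf 1_E\mathbf 1_E^\top,\qquad\sum_Em_E\le(2\ell)^pW.$$
Each observation lies in $\ell^p$ dyadic boxes, so $\sum_E\|\mathbf 1_E\|^2=\ell^pn$. The triangle inequality for the trace norm gives
$$\operatorname{tr}K^{1/2}\le(2\ell)^{p/2}\sum_E\sqrt{m_E}\,\|\mathbf 1_E\|\le2^p\Gamma\sqrt W.$$

A slab indicator is a difference of two step functions, and $(x-y)(x-y)^\top\preceq2xx^\top+2yy^\top$. A slab mixture is therefore bounded by the covariance of Brownian motion at $n$ times in $[0,4W]$. Condition that motion on its values at the multiples of $4W/m$. This splits the covariance into a part of rank at most $m$ and a part of trace at most $nW/m$. Thus $N(t;K)\le m+nW/(mt)$. For $t<nW$, take $m=\lceil\sqrt{nW/t}\rceil$. For $t\ge nW\ge\operatorname{tr}K$, the count is zero. ∎

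**Lemma A.2.** *Both tree priors have the following properties, uniformly in $s$ and $s'$.*

1. *$K_s$ is a box mixture of bounded mass, and its entries are Lipschitz in $s$. Also $K_s\preceq K_{s'}+K'$, where $K'$ is a box mixture of mass $O(\|s-s'\|_1)$.*
2. *For each $A\ne\emptyset$ there is an event $E_A$ of probability at least $cs_A$, conditionally on which the tree has a leaf $\{x:x_v\ge t_v\ \forall v\in A\}$ with $t$ uniform on $[0,1]^A$. In particular, $K_s\succeq c\sigma^2s_AB_A$.*

*Proof.* The mass of $K_s$ is $\sigma^2\mathbb EL$. Couple the trees drawn from $s$ and $s'$ by using the same shape, the same uniform variables for the cuts, and maximally coupled splitting variables. Given the shape, they differ with probability at most $D\|s-s'\|_1$. Take $K'$ to be the contribution of this event to $K_s$, and use $\mathbb E[D(1+D)^p]<\infty$.

For the second claim, let $E_A$ be the event that the path from the root to the rightmost leaf has exactly $|A|$ rules, which use the elements of $A$ in increasing order. No variable repeats on this path, so its cuts are independent and uniform. ∎

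### A.2 From the sample to the population

**Lemma A.3.** *There are numbers $\epsilon_n\to0$ such that, with probability tending to one,*
$$\big|\|f\|_n-\|f\|_\rho\big|\le\epsilon_n\big(\|f\|_\rho+n^{-1/2}\|f\|_{S_1}\big)\qquad\text{for all }f\in S_1 .$$
*On this event, for any fixed dominated kernel and fixed $t_0>0$, uniformly in $t\ge t_0$,*
$$N\big((1+o(1))t/n;\Sigma_k\big)\le N(t;K)\le N\big((1-o(1))t/n;\Sigma_k\big). \tag{8}$$

*Proof.* Expand $f=\sum_jc_j\phi_j$ in the tensor cosine basis, with $j\in\mathbb N_0^p$, and let $\bar\jmath=\prod_v(1+j_v)$. Then $\|f\|_{S_1}^2\asymp\sum_j\bar\jmath^{\,2}c_j^2$. Write $f=f^{\rm lo}+f^{\rm hi}$, where $f^{\rm lo}$ contains the terms with $\bar\jmath\le n^{3/4}$.

We use the matrix Chernoff bound in the following form (Cohen et al., 2013, Theorem 1). Suppose that $\|f\|_\infty^2\le M\|f\|_\rho^2$ on a space of dimension $m$, and let $0<\epsilon<1$. Then $|\|f\|_n^2-\|f\|_\rho^2|\le\epsilon\|f\|_\rho^2$ throughout that space, except with probability $2m\exp(-c\epsilon^2n/M)$. For the low-frequency space, $m$ and $M$ are $n^{3/4+o(1)}$. Hence $\|f^{\rm lo}\|_n=(1+o_P(1))\|f^{\rm lo}\|_\rho$, uniformly in $f$.

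The kernel $k^{\rm hi}=\sum_{\bar\jmath>n^{3/4}}\bar\jmath^{\,-2}\phi_j\otimes\phi_j$ is bounded by $n^{-3/4+o(1)}$ and has squared $L^2$ norm $n^{-9/4+o(1)}$. Therefore $\mathbb E\|K^{\rm hi}\|_F^2\le n^{-1/4+o(1)}$, and
$$n\|f^{\rm hi}\|_n^2\lesssim\|K^{\rm hi}\|_{\rm op}\|f\|_{S_1}^2=o_P(1)\|f\|_{S_1}^2.$$
Also $\|f^{\rm hi}\|_\rho\lesssim n^{-3/4}\|f\|_{S_1}$. The triangle inequality proves the first claim.

The count $N(t;K)$ is the largest dimension of a subspace of the RKHS whose nonzero elements satisfy $n\|f\|_n^2>t\|f\|_k^2$. The count $N(t/n;\Sigma_k)$ has the same description with $\|f\|_\rho$ in place of $\|f\|_n$. This gives (8). ∎

**Lemma A.4.** *Let $A\neq\emptyset$. With probability tending to one, for all $z\in[n^{-3/4},C]$,*
$$\Psi(zB_A)\gtrsim\sqrt{nz}\,(\log n)^{|A|-1}.$$
*For each such $z$, we also have $\mathbb E\log\det(I+zB_A)\lesssim\sqrt{nz}\,(\log n)^{|A|-1}$.*

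*Proof.* Under Lebesgue measure, the eigenvalues of $b_A$ are $\prod_{v\in A}\{\pi(j_v-\frac12)\}^{-2}$ for $j_v\ge1$. Passing to $\rho$ changes the ordered eigenvalues by bounded factors. Counting products of integers gives
$$N(\lambda;\Sigma_{b_A})\asymp\lambda^{-1/2}\log^{|A|-1}(1/\lambda)\qquad\text{as }\lambda\to0.$$
The first claim follows from (8) and $\Psi(zB_A)\gtrsim N(1/z;B_A)$.

For the second, write the determinant on the RKHS as $\det\big(I+z\sum_ib_A(X_i,\cdot)\otimes b_A(X_i,\cdot)\big)$. By Jensen's inequality, its expected logarithm is at most $\log\det(I+nz\Sigma_{b_A})$. Now insert the eigenvalue count in (5). ∎

**Lemma A.5.** *Let $k$ be a dominated kernel that is a finite sum of slab mixtures of finite mass. Suppose that, up to a term of finite rank,*
$$k(x,x')=\sum_v\Big(\int_0^{x_v\wedge x_v'}h_v(t)\,dt-\int_0^{x_v}\!\!\int_0^{x'_v}r_v(t,t')\,dt'\,dt\Big),$$
*where $h_v\ge0$ and $r_v$ are bounded. If $z_n\le1$ and $nz_n\to\infty$, then*
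$$\frac{\Psi(z_nK)}{\sqrt{nz_n}}\to\frac14\sum_v\int_0^1\sqrt{h_v\rho_v}\quad\text{in probability}.$$

*Proof.* Call an operator negligible if its singular values are $o(j^{-2})$. By Weyl's inequalities, a negligible self-adjoint perturbation does not change $\lim_{\lambda\to0}\sqrt\lambda N(\lambda;\cdot)$.

Define $V_v:L^2[0,1]\to L^2(\rho)$ by $V_vf(x)=\int_0^{x_v}f$. Its singular values are $O(1/j)$. The term involving $r_v$ is $V_vR_vV_v^*$ with $R_v$ compact, so it is negligible.

The remaining operator $\sum_vV_vh_vV_v^*$ has the same nonzero eigenvalues as the block operator with entries $h_u^{1/2}V_u^*V_vh_v^{1/2}$. For $u\ne v$ we have $V_u^*V_v=V^*R_{uv}V$. Here $V$ is the Volterra operator on $L^2[0,1]$, and $R_{uv}$ is the integral operator whose kernel is the joint density of covariates $u$ and $v$. That density is bounded, so $R_{uv}$ is compact and the off-diagonal blocks are negligible.

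For bounded $\varphi$ and $\chi$, the singular values $\varsigma_j$ of $f\mapsto\varphi(x)\int_0^x\chi f$ on $L^2[0,1]$ satisfy $j\varsigma_j\to\pi^{-1}\int|\varphi\chi|$ (Edmunds et al., 1997). Applying this to the diagonal blocks gives
$$\sqrt\lambda\,N(\lambda;\Sigma_k)\to a/\pi,\qquad a=\sum_v\int\sqrt{h_v\rho_v}.$$
On the event of Lemma A.3, it follows that $N(t;z_nK)/\sqrt{nz_n}\to a/(\pi\sqrt t)$ for every $t>0$. By Lemma A.1, this ratio is at most $C/\sqrt t$. Dominated convergence in (5) finishes the proof, since $\int_0^\infty\sqrt t\,(1+t)^{-2}dt=\pi/2$. ∎

### A.3 Proof of Proposition 3.2

Part (a) follows from Lemmas A.2 and A.4 with $A=\{u,v\}$.

For (b), take $s=e_v$. Let $k^{(m)}$ be the contribution to the kernel from trees with at most $m$ cuts and with all leaves of length at least $1/m$. These trees have finitely many shapes, and for each shape the joint density of the cuts is at most $m^m$. So the intensity $w_m$ of their cuts is bounded, and so is the intensity of their pairs of adjacent cuts.

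Write $\chi_t=\mathbf 1\{x_v\ge t\}$. A tree with cuts $t_1<\dots<t_D$, where $D\ge1$, satisfies
$$\begin{aligned}\sum_R1_R\otimes1_R={}&2\sum_{i\le D}\chi_{t_i}\otimes\chi_{t_i}-\sum_{i<D}\big(\chi_{t_i}\otimes\chi_{t_{i+1}}+\chi_{t_{i+1}}\otimes\chi_{t_i}\big)\\&+\big(1\otimes1-1\otimes\chi_{t_1}-\chi_{t_1}\otimes1\big).\end{aligned}$$
The expectation of the last bracket has rank at most two, and trees with $D=0$ add a constant. The left side is also $\preceq2(1\otimes1)+4\sum_i\chi_{t_i}\otimes\chi_{t_i}$, so $k^{(m)}$ is dominated. Lemma A.5 with $h_v=2\sigma^2w_m$ gives
$$\Psi(K^{(m)})/\sqrt n\to\frac\sigma{\sqrt8}\int\sqrt{w_m\rho_v}.$$

As $m\to\infty$, we have $w_m\uparrow w$ almost everywhere, and $K_{e_v}-K^{(m)}$ is a slab mixture whose mass tends to zero. By (6) and Lemma A.1, $\Psi(K_{e_v})/\sqrt n\to\sigma a_v/\sqrt8$.

Finally, a tree with at most $m$ rules uses only covariate $v$ with probability at least $s_v^m$. Hence $K_s\succeq s_v^mK^{(m)}$, and
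$$(1-\epsilon_n)^{2m}\,\Psi(K^{(m)})\le\inf_{s_v\ge1-\epsilon_n}\Psi(K_s)\le\Psi(K_{e_v}).$$
Let $n\to\infty$ and then $m\to\infty$. ∎

## B Finite forest proofs

In Sections B.1 and B.2 the design is fixed. Put $\eta=\sqrt n/\ell$ and $\kappa=\ell^{6p+4}$. Since $14p^2\ge21p+13$, condition (2) gives
$$\Gamma\kappa^{-1/4}=\eta,\qquad\kappa^3\Gamma^2/T\lesssim\eta. \tag{9}$$
By Lemma A.1 and the inequality $\log(1+\lambda)\le4\lambda^{1/4}$, the eigenvalues $\lambda_i$ of $K_s$ satisfy
$$\sum_{\lambda_i\le\kappa}\lambda_i\lesssim\sqrt\kappa\,\Gamma,\qquad\sum_{\lambda_i>\kappa}\log(1+\lambda_i)\lesssim\eta. \tag{10}$$
We also use the following consequence of Laurent and Massart (2000, Lemma 1). For $0\preceq Q\preceq I$ and $x>0$,
$$\Pr\big(|\xi^\top Q\xi-\operatorname{tr}Q|>2\sqrt{x\operatorname{tr}Q}+2x\big)\le2e^{-x}. \tag{11}$$

### B.1 Concentration over forests

For $0\preceq Q\preceq I$, define
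$$F_1(K)=\log\det(I+Q+Q^{1/2}KQ^{1/2}),\qquad F_2(K)=\operatorname{tr}H(Q^{1/2}KQ^{1/2}).$$

**Lemma B.1.** *Suppose that $\operatorname{tr}(QK_s)\lesssim\sqrt\kappa\,\Gamma$. For $F\in\{F_1,F_2\}$ and trees drawn given $s$,*
$$\mathbb E\,e^{-F(K_\omega)/2}\le e^{-F(K_s)/2+C\eta},\qquad\mathbb EF(K_\omega)\ge F(K_s)-C\eta .$$

*Proof.* The case $T=\infty$ is trivial. For $K,G\succeq0$, both functions satisfy
$$0\le F(K+G)-F(K)\le\log\det(I+Q^{1/2}GQ^{1/2})\le\min\{\operatorname{tr}(QG),\ \operatorname{tr}G^{1/2}\}. \tag{12}$$
For $F_2$, this uses the fact that the gradient $(I+K)^{-2}$ of $\operatorname{tr}H(K)$ is bounded by the gradient $(I+K)^{-1}$ of $\log\det(I+K)$. Differentiating once more shows that, at any $K\succeq0$, the second derivative of $F$ in a symmetric direction $E$ is at least $-2\|Q^{1/2}EQ^{1/2}\|_F^2$.

Let $h=\kappa^{3/2}\Gamma$. Discard the influential trees by setting
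$$G_j'=G_j\mathbf 1\{\operatorname{tr}(QG_j)\le h\},\qquad K_\omega'=\frac1T\sum_jG_j',\qquad K'=\mathbb EG_1'.$$
By Markov's inequality, a tree is discarded with probability $O(1/\kappa)$. Since $\mathbb EL^2$ is bounded, Cauchy–Schwarz shows that $K_s-K'$ is a box mixture of mass $O(\kappa^{-1/2})$. Lemma A.1, (9) and (12) then give $F(K')\ge F(K_s)-C\eta$.

Each matrix $Q^{1/2}G_j'Q^{1/2}$ has Frobenius norm at most $h$. Expanding $F$ about $K'$, where the linear term has mean zero, gives
$$\mathbb EF(K'_\omega)\ge F(K')-h^2/T.$$
By (12), replacing one tree changes $F(K_\omega')$ by at most $h/T$. The exponential form of the bounded differences inequality (McDiarmid, 1989) gives
$$\log\mathbb E\,e^{-F(K'_\omega)/2}\le-\tfrac12\mathbb EF(K_\omega')+\frac{h^2}{32T}.$$
Both claims follow, because $F(K_\omega)\ge F(K'_\omega)$ and $h^2/T\lesssim\eta$. ∎

### B.2 Proof of Proposition 3.1

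*Upper bound.* Partition the simplex into $n^{O(1)}$ cells of $\ell_1$ diameter at most $1/n$. In each cell choose a point $s'$. Let $P$ project onto the eigenvectors of $K_{s'}$ with eigenvalues at most $\kappa$, and put $Q=PH(K_{s'})$. By (10), $\operatorname{tr}(QK_{s'})\lesssim\sqrt\kappa\,\Gamma$ and
$$F_1(K_{s'})-\operatorname{tr}Q=\sum_{\lambda_i\le\kappa}\Big(\log(1+\lambda_i)-\frac{\lambda_i}{1+\lambda_i}\Big)\ge2\Psi(K_{s'})-C\eta .$$
For any $s$ in the cell, Lemma A.2 shows that each of $K_s$ and $K_{s'}$ is bounded by the other plus a positive semidefinite matrix of trace $O(1)$. By (6) and (12), both inequalities therefore hold with $K_s$ in place of $K_{s'}$ and the same $Q$.

Now change measure from the truth to the model:
$$\mathbb E_\xi\big[\mathcal L(s)e^{-\xi^\top Q\xi/2}\big]=\mathbb E_\omega\,\mathbb E_{Y\sim\mathcal N(0,I+K_\omega)}\,e^{-(Y-\mathbf g)^\top Q(Y-\mathbf g)/2}\le\mathbb E_\omega\,e^{-F_1(K_\omega)/2}.$$
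The last step is the Gaussian integral, in which the shift $\mathbf g$ contributes a factor of at most one. Lemma B.1 gives
$$\mathbb E_\xi\Big[\mathcal L(s)\,e^{\Psi(K_s)}\,e^{-(\xi^\top Q\xi-\operatorname{tr}Q)/2}\Big]\le e^{C\eta}.$$
Integrate over $s$ and apply Markov's inequality, increasing $C$ by one. Since $\operatorname{tr}Q\lesssim\Gamma$, a union bound in (11) shows that, with probability tending to one,
$$|\xi^\top Q\xi-\operatorname{tr}Q|\lesssim\sqrt{\Gamma\ell}=o(\eta)$$
in all cells at once. This proves (3).

*Lower bound.* Fix $s\in U_v$. We bound the expected complexity and the expected misfit of a random forest.

By concavity, $\mathbb E\log\det(I+K_\omega)\le\log\det(I+K_s)$. Let $Q$ be the projection onto the eigenvectors of $K_s$ with eigenvalues at most $\kappa$. Compression decreases eigenvalues, so $\operatorname{tr}H(K_\omega)\ge F_2(K_\omega)$. Lemma B.1 and (10) give $\mathbb E\operatorname{tr}H(K_\omega)\ge\operatorname{tr}H(K_s)-C\eta$. Therefore
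$$\mathbb E\Psi(K_\omega)\le\Psi(K_s)+C\eta\le\Psi(K_{e_v})+C'\eta. \tag{13}$$
The second step uses (6), Lemmas A.1 and A.2, and $\Gamma\|s-e_v\|_1^{1/2}\lesssim\eta$.

For the misfit, assign coefficients $c_R$ to the leaves of a tree as follows. Give every leaf the value $g_0(0)$. On the event $E_A$ of Lemma A.2, add $(g_0)_A(t)/\Pr(E_A)$ to the distinguished leaf. By (7),
$$\mathbb E\sum_Rc_R\mathbf 1_R=\mathbf g,\qquad\mathbb E\sum_Rc_R^2\lesssim\prod_us_u^{-1}\lesssim\ell^{(3p+2)(p-1)}.$$
Let $\Phi$ have a column $\sigma T^{-1/2}\mathbf 1_R$ for each leaf in the forest, so that $K_\omega=\Phi\Phi^\top$. Then
$$\beta(K_\omega)=\min_\gamma\{\|\mathbf g-\Phi\gamma\|^2+\|\gamma\|^2\}.$$
Choose $\gamma_R=c_R/(\sigma\sqrt T)$. Then $\Phi\gamma$ is an average of $T$ independent vectors with mean $\mathbf g$, so by (2)
$$\mathbb E\beta(K_\omega)\lesssim(n/T+1)\,\ell^{(3p+2)(p-1)}\lesssim\eta. \tag{14}$$
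Letting $T\to\infty$ gives the same bound in the GP case.

Finally, apply Jensen's inequality to (1), averaging over $s\sim\pi(\cdot\mid U_v)$ and over the trees. With $\bar H$ the average of $H(K_\omega)$,
$$\log\int_{U_v}\mathcal L\,d\pi\ge\log\pi(U_v)-\mathbb E\Psi(K_\omega)-\tfrac12\mathbb E\beta(K_\omega)+\tfrac12(\xi^\top\bar H\xi-\operatorname{tr}\bar H)-\xi^\top(I-\bar H)\mathbf g .$$
The first term is $O(\log\ell)$. The last two terms have mean zero. Their variances are at most $\operatorname{tr}\bar H\lesssim\Gamma$ and $\mathbf g^\top(I-\bar H)\mathbf g=\mathbb E\beta(K_\omega)\lesssim\eta$, so both are $o_P(\eta)$. Now (13) and (14) give (4). ∎

### B.3 Proof of Theorem 3.1

Let $W_v=\{s:s_v\ge1-C/\log^2n\}$, and let $W_0$ be the rest of the simplex. On $W_0$, the two largest coordinates have product at least $C/(p^2\log^2n)$. For large $C$, Proposition 3.2(a) and (3) give, with probability tending to one,
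$$\int_{W_0}\mathcal L\,d\pi\le\exp\big(-\sigma\sqrt n\max_va_v\big).$$
For large $n$ we have $U_v\subseteq W_v$. Hence (3), (4) and Proposition 3.2(b) give
$$\int_{W_v}\mathcal L\,d\pi=\exp\big\{-\big(\sigma a_v/\sqrt8+o_P(1)\big)\sqrt n\big\}.$$
Both claims follow by taking ratios, since $W_v\subseteq\{s_v>\frac12\}\subseteq W_v\cup W_0$. ∎

### B.4 Proofs of the corollaries

*Corollary 3.1.* Under the prior, the forest has at least $cT$ rules except with probability $e^{-cT}$. Given $s$ and the shapes, the splitting variables are i.i.d. By Hoeffding's inequality, the event $\|\hat s-s\|_1>\epsilon$ has prior probability at most $Ce^{-c_\epsilon T}$. The likelihood ratio integrated over this event has expectation equal to that probability. By Section B.3, the posterior normalizing constant is at least $e^{-C\sqrt n}$ with probability tending to one. Since $T/\sqrt n\to\infty$, we get $\hat s-s\to0$ a posteriori. ∎

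*Corollary 3.2.* Proposition 3.1 holds for every design. For $v\in Z$, the matrix $K_{e_v}$ has bounded rank and trace $n\sigma^2$, so $\Psi(K_{e_v})=O(\log n)$. By (4), the normalizing constant is at least $e^{-o(\sqrt n)}$. If $u\notin Z$ and $s_u\ge\epsilon$, then $K_s\succeq c\epsilon B_{\{u\}}$. Lemma A.4, applied to covariate $u$ alone, gives $\Psi(K_s)\gtrsim\sqrt{\epsilon n}$. Now apply (3). ∎

## C Hyperparameter proofs

### C.1 Preliminary results

Let $\vartheta$ stand for $(\sigma,s)$ in Theorem 4.1 and for $\theta$ in Theorem 4.2. Put $\mathcal D(\vartheta)=\Psi(K_\vartheta)+\frac12\beta(K_\vartheta)$.

**Lemma C.1.** *Uniformly in $\vartheta$, we have $|\log\mathcal L(\vartheta)+\mathcal D(\vartheta)|\le o_P(1)\{\mathcal D(\vartheta)+n^{1/3}\}$.*

*Proof.* The parameter set is bounded, the entries of $K_\vartheta$ are Lipschitz in $\vartheta$, and $\operatorname{tr}H(K_\vartheta)\lesssim\Gamma$. Take a net of mesh $n^{-3}$. By (11) and the Gaussian tail bound, with probability tending to one the last two terms of (1) are $O(\sqrt{\Gamma\ell}+\sqrt{\beta\ell})$ throughout the net. Moving to the nearest net point changes $H$ by $O(n^{-2})$ in operator norm. When $\|\xi\|^2\le2n$, this changes those terms, and $\beta$, by $O(1/n)$. Finally, $\sqrt{\Gamma\ell}=o(n^{1/3})$ and $\sqrt{\beta\ell}\le\beta/\ell+\ell^2$. ∎

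We use the standard identity
$$\beta(K)=\min_f\big\{n\|f-g_0\|_n^2+\|f\|_k^2\big\}. \tag{15}$$

**Lemma C.2.** *On the event of Lemma A.3, uniformly over kernels $k\preceq C\sum_Ab_A$ with $\beta(K)\le\sqrt n$, the minimizer $f$ in (15) satisfies*
$$\sum_{A'\supseteq A}\|f_{A'}\|_2\ge\|\partial_Ag_0\|_2-o(1)\qquad\text{for every }A.$$

*Proof.* We have $\|f-g_0\|_n\le n^{-1/4}$ and $\|f-g_0\|_{S_1}\lesssim n^{1/4}$. Lemma A.3 gives $\|f-g_0\|_2\lesssim n^{-1/4}$. Let $\phi$ be a fixed smooth function of unit $L^2$ norm, compactly supported in the open cube. Integration by parts gives
$$\|\partial_Af\|_2\ge|\langle f,\partial_A\phi\rangle|\ge|\langle\partial_Ag_0,\phi\rangle|-o(1).$$
Such functions are dense in the unit sphere of $L^2$. Differentiating (7) shows that $\|\partial_Af\|_2\le\sum_{A'\supseteq A}\|f_{A'}\|_2$, which completes the proof. ∎

### C.2 Proof of Theorem 4.1

*Kernel comparison.* Uniformly in $\sigma$ and $s$,
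$$c\sigma^2\sum_As_Ab_A\preceq k_{\sigma,s}\preceq C\sigma^2\sum_As_Ab_A. \tag{16}$$
For the lower bound, average over $A$ the bounds from Lemma A.2, using $\sum_R1_R\otimes1_R\succeq L^{-1}(1\otimes1)$ for $A=\emptyset$.

For the upper bound, note that a symmetric tree is a grid. The indicator of each cell is a signed sum of at most $2^p$ indicators of upper orthants with corners at grid points. Each orthant is used by at most $2^p$ cells. So $\sum_R1_R\otimes1_R$ is at most $4^p$ times the corresponding sum over orthants. The corners whose nonzero coordinates are exactly $A$ have constant intensity on $[0,1]^A$, at most $s_A\mathbb ED^{|A|}$. This proves (16).

*A good set of parameters.* Let $\Lambda=n^{1/3}(\log n)^{2(d_*-1)/3}$, and choose $v$ with $d(\{v\})=d_*$. Consider the parameters with
$$\Lambda^2/n\le\sigma^2\le2\Lambda^2/n,\qquad(\log n)^{-2}\le s_u\le2(\log n)^{-2}\quad(u\neq v).$$
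This set has prior mass $n^{-O(1)}$. Every $A\in\mathcal A$ has $|A\setminus\{v\}|\le d_*-1$, so on this set
$$\beta\le\|g_0\|_k^2\lesssim\sigma^{-2}(\log n)^{2(d_*-1)}\lesssim\Lambda.$$
Also $\sqrt{s_A}\,(\log n)^{|A|-1}\lesssim1$ for every $A\neq\emptyset$. By (6), (16) and Lemma A.4, the supremum of $\Psi$ over the set is $O_P(\Lambda)$. Here the term $A=\emptyset$ contributes only $O(\log n)$. By Lemma C.1, the posterior normalizing constant is at least $e^{-O_P(\Lambda)}$.

*The excluded parameters.* Let $d(U)>d_*$, and choose $A\in\mathcal A$ with $|A\cup U|=d(U)$. Suppose that $s_U\ge\epsilon$ and $\mathcal D\le\sqrt n/2$. By Lemma C.2 and (16),
$$1\lesssim\sum_{A'\supseteq A}\|f_{A'}\|_2^2\lesssim\sigma^2s_A\|f\|_k^2\lesssim\sigma^2s_A\mathcal D.$$
Thus $\sigma^2s_{A\cup U}\gtrsim\epsilon/\mathcal D$. By (16) and Lemma A.4,
$$\mathcal D\ge\Psi\gtrsim\sqrt{n\epsilon/\mathcal D}\,(\log n)^{d(U)-1},$$
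and so $\mathcal D\gtrsim\epsilon^{1/3}\Lambda(\log n)^{2/3}$. This bound also holds when $\mathcal D>\sqrt n/2$. Lemma C.1 now gives $\Pi_n(s_U\ge\epsilon)\to0$ in probability. ∎

### C.3 Proof of Theorem 4.2

*The minimizer.* If $v$ lies in no $A\in\mathcal A$ of size $q$, then $t_v$ appears only in $J_1$, so $t_v^*=0$. In the remaining coordinates, the sublevel sets of $J$ are compact subsets of the open positive orthant. There $J$ is strictly convex as a function of $(\log t_v)$. This proves the first claim.

*Kernel comparison.* On $[0,1]$, the kernels $e^{-\theta|x-x'|}$ and $1+2\theta\min(x,x')$ have squared RKHS norms
$$f(0)^2+\frac{\|f'+\theta f\|_2^2}{2\theta}\qquad\text{and}\qquad f(0)^2+\frac{\|f'\|_2^2}{2\theta}.$$
The norms differ by at most $\sqrt{\theta/2}\,\|f\|_\infty$, and $\|f\|_\infty$ is at most $\sqrt{1+2\theta}$ times either norm. Taking tensor products, each of $k_\theta$ and
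$$\tilde k_\theta=\sigma^2\sum_A2^{|A|}\theta_Ab_A$$
is at most $1+C\sqrt r$ times the other, uniformly for $r\le\bar r$.

Let $\delta=n^{-1/(2q+1)}$ and $\Lambda=\delta^{-q}=\sqrt{n\delta}$. Then $n^{1/3}\le\Lambda=o(\sqrt n)$. For $\theta=\delta t$ with $t$ bounded, replacing $k_\theta$ by $\tilde k_\theta$ changes $\Psi$ and $\beta$ by factors $1+o(1)$.

*Pointwise limits.* Fix $t\in[0,\infty)^p$. The terms of $\tilde K_{\delta t}$ with $|A|\ge2$ form a box mixture of mass $O(\delta^2)$. By (6) and Lemma A.1, they change $\Psi$ by $O(\Gamma\delta)=o(\Lambda)$. The constant term changes it by $O(\log n)$. Lemma A.5, with $h_v=2\sigma^2t_v$ and $z_n=\delta$, gives
$$\Psi(\tilde K_{\delta t})/\Lambda\to J_1(t)\quad\text{in probability}. \tag{17}$$

Now fix $t\in(0,\infty)^p$. We have $(g_0)_A=0$ for $|A|>q$, and therefore $\|(g_0)_A\|_2=\|\partial_Ag_0\|_2$ for $|A|=q$. Taking $f=g_0$ in (15) gives $\beta(\tilde K_{\delta t})\le(2J_2(t)+o(1))\Lambda$.

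It follows that the minimizer in (15) has $\|f_{A'}\|_2^2\lesssim\delta^{|A'|}\Lambda\le\delta$ whenever $|A'|>q$. Lemma C.2 then gives $\|f_A\|_2\ge\|\partial_Ag_0\|_2-o(1)$ for $|A|=q$. Keeping only these terms in the RKHS norm gives the matching lower bound, so
$$\beta(\tilde K_{\delta t})/(2\Lambda)\to J_2(t)\quad\text{in probability}. \tag{18}$$

*Uniformity.* The function $\Psi(\tilde K_{\delta t})$ is increasing in each $t_v$, and $\beta(\tilde K_{\delta t})$ is decreasing. By (17) and (18), on a fixed box $[t^-,t^+]$ with $t^+>0$,
$$\inf\mathcal D/\Lambda\ge J_1(t^-)+J_2(t^+)-o_P(1).$$
If also $t^->0$, then
$$\sup\mathcal D/\Lambda\le J_1(t^+)+J_2(t^-)+o_P(1).$$

If some $t_v>M$, then $K_{\delta t}\succeq c\delta MB_{\{v\}}$. Lemma A.4 gives $\mathcal D/\Lambda\ge c'\sqrt M$, with $c'$ independent of $M$. Choose $M$ so that this exceeds $J(t^*)+1$.

Let $O$ be an open neighborhood of $t^*$. The function $J$ is continuous with values in $(0,\infty]$. So there is $\gamma\in(0,\frac13)$ such that $J>J(t^*)+3\gamma$ on the compact set $[0,M]^p\setminus O$. Cover this set by finitely many small boxes. With probability tending to one, $\mathcal D/\Lambda\ge J(t^*)+2\gamma$ at every $t\notin O$.

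On the other hand, there is a nondegenerate box in $(0,\infty)^p$ on which $\mathcal D/\Lambda\le J(t^*)+\gamma$ with probability tending to one. The corresponding set of $\theta$ has prior mass $n^{-O(1)}$. Lemma C.1 now yields
$$\Pi_n(\theta/\delta\notin O)\le e^{-(\gamma-o_P(1))\Lambda}\to0 .$$
Since $t^*\ne0$, the limit of $s=\theta/\sum_v\theta_v$ follows. ∎
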